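\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.2cm]{geometry}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}

\title{On the tail of the area under a L\'evy-driven storage process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the area under a spectrally positive L\'evy process, started at $x>0$, until it hits zero, together with the area under its reflected version. Assuming only that the process has a negative mean and is not a pure drift, we prove that both areas are subexponential, find the limiting ratio of their tails, and determine these tails asymptotically up to an absolute constant factor. The estimate is expressed through the marginal distributions of a second L\'evy process, which is tied to the area by an identity in law. It is asymptotically exact when the jumps are light-tailed or strongly subexponential, though not for every input. For Weibull jumps it gives explicit asymptotics for every shape $\beta\in(0,1)$. These show that a conjecture of Kulik and Palmowski fails for the M/G/1 queue when $1/2\le\beta<1$.
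\end{abstract}

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} Primary 60G51; Secondary 60K25, 60F10.

\section{Introduction}
In an M/G/1 queue, the cost of holding work during a busy period is proportional to the area under the workload graph. The {\it length} of the busy period is governed by Kendall's identity, which reduces it to the marginal distributions of the net input. That identity holds for every service time distribution, and indeed for every spectrally positive L\'evy input. The tail of the {\it area}, in contrast, has been studied one class of distributions at a time. Our aim is to describe it for all stable inputs at once.

We work in the setting of Kella and Mandjes \cite{KM}. Let $X$ be a spectrally positive L\'evy process, other than a pure drift, with $\E\,e^{-sX_1}=e^{\varphi(s)}$ and $\mu:=-\E X_1>0$. Let $W$ be its reflected version, and let $W^x$ be the process that starts at $x>0$, follows $X$, and receives a secondary input of size $x$ whenever it drains. With $T_x$ the first such epoch, put
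\begin{equation}
I_x:=\int_0^{T_x}W^x_t\,\d t,\qquad J_x:=\int_0^{T_x}W_t\,\d t .
\end{equation}
The transform of $I_x-J_x$ is found in \cite{KM}, where the two areas themselves are left as harder problems.

Our approach uses a companion L\'evy process $Y$, with exponent $\chi(s)=(2\int_0^s\varphi(u)\,\d u)^{1/2}$. Let $\tau_x$ be the time at which $Y$ passes below $-x$. There is a non-negative random variable $S$, independent of $X$ and $Y$, such that $S+\tau_x$ is the size-biased version of $\tau_x$. We show that
\begin{equation}\label{eq:intro1}
S^2+2I_x\stackrel{\rm d}{=}(S+\tau_x)^2 .
\end{equation}
Our main result, Theorem \ref{TH2}, states that for {\it every} input as above
\begin{equation}\label{eq:intro2}
c_0-o(1)\le\frac{\P(I_x>a)}{\P(S\le\sqrt{2a}<S+\tau_x)}\le1+o(1)\qquad(a\to\infty),
\end{equation}
where $c_0>0$ is an absolute constant. The ratio tends to $1$ if $X_1$ has some finite positive exponential moment, or if the jumps belong to the class ${\mathcal S}^*$. An example shows that it need not do so otherwise. The theorem also states that $I_x$ and $J_x$ are always subexponential, however irregular the jump distribution is, and that the ratio of their tails always converges to an explicit constant.

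For regularly varying service times, the tail of the busy-period area was found by Borovkov, Boxma and Palmowski \cite{BBP}. Kulik and Palmowski \cite[Conj.~2.2]{KP} conjectured that for all subexponential service times it is asymptotic to the probability that the busy period exceeds $\sqrt{2a/\mu}$. Denisov, Perfilev and Wachtel \cite{DPW} proved the random walk version for a class containing the Weibull laws of shape $\beta<1/2$. For $1/2\le\beta<1$ they obtained logarithmic asymptotics, and they expected the exact asymptotics to be different and the conjecture to fail. We find these asymptotics for spectrally positive input and confirm the failure. For light tails, logarithmic asymptotics are due to Duffy and Meyn \cite{DuM}. Exact ones are known for Brownian motion \cite{KMM} and for lattice walks under Cram\'er's condition \cite{PW}. The random walks in these papers may jump in both directions, a case that we do not treat. Moments of $I_x$ are computed in \cite{GJM}. The closest precedent for \eqref{eq:intro1} known to us is a factorization of Letemplier and Simon \cite{LS} for zero-mean stable input, which contains the square of a positive stable variable. The function $\chi$ comes from the theory of super-Brownian motion \cite{HK,KLMR}.

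Section \ref{S2} fixes the notation and introduces the companion process. Section \ref{S3} proves \eqref{eq:intro1}. The main theorem is stated in Section \ref{S4} and proved there for light-tailed input, and Section \ref{S5} deals with heavy-tailed input. Section \ref{S6} contains the application to Weibull service times.

\section{Setup and preliminaries}\label{S2}
We write LST for Laplace-Stieltjes transform, $f\sim g$ if $f/g\to1$ at infinity, and $*$ for convolution on $[0,\infty)$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The input process and its excursions}
Throughout,
\begin{equation}
\varphi(s)=\mu s+\frac{\sigma^2s^2}{2}+\int_{(0,\infty)}(e^{-sy}-1+sy)\,\nu(\d y),\qquad \bar\nu(y):=\nu(y,\infty),
\end{equation}
and our {\it standing assumption} is that $\mu>0$ and that $\varphi$ is not linear. The number
\begin{equation}
\theta:=\sup\{\vartheta\ge0\,|\,\E\,e^{\vartheta X_1}\le1\}
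\end{equation}
is then finite. It is positive if and only if $\E\,e^{\vartheta X_1}<\infty$ for some $\vartheta>0$. We call the input {\it light-tailed} if $\theta>0$ and {\it heavy-tailed} if $\theta=0$.

We use the following standard facts \cite[Ch.~VII]{Bertoin}. The times $T_x=\inf\{t\,|\,X_t<-x\}$ form a subordinator with $\E\,e^{-zT_x}=e^{-x\varphi^{-1}(z)}$. With $L_t=-\inf_{s\le t}X_s$ we have $W=X+L$, and $W^x_t=x+X_t$ for $t<T_x$. The steady-state law of $W$ is that of $M:=\sup_tX_t$, whose LST is $\mu s/\varphi(s)$. Hence
\begin{equation}\label{eq:f}
f_x(y):=\P(y-x<M\le y)\quad\text{satisfies}\quad\int_0^\infty e^{-sy}f_x(y)\,\d y=\frac{\mu(1-e^{-sx})}{\varphi(s)} .
\end{equation}
By \cite{KW}, $f_x/x$ is the steady-state density of $W^x$.

Let $n$ be the excursion measure of $W$ associated with $L$. Write $\zeta$ and $A$ for the length and the area of an excursion, and put $\bar N(a):=n(A>a)$. In the M/G/1 queue, $n$ is the arrival rate times the law of the workload during a busy period. In general $\varphi^{-1}(z)=dz+n(1-e^{-z\zeta})$ for some $d\ge0$, so that $n(\zeta)\le1/\mu$. Label each excursion before $T_x$ by the constant value $y=x-L$ that $W^x-W$ takes during it. The labelled excursions form a Poisson process with intensity $1_{(0,x)}(y)\,\d y\otimes n$, and
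\begin{equation}\label{eq:ppp}
J_x=\sum_iA_i,\qquad I_x=\frac{d\,x^2}{2}+\sum_i(A_i+y_i\zeta_i).
\end{equation}
In particular, both areas are infinitely divisible. We write $\bar F_x(a):=\P(I_x>a)$.

\subsection{Subexponential distributions}
A law on $[0,\infty)$ with tail $\bar H>0$ is {\it subexponential} if the sum of two independent copies has tail $\sim2\bar H$. In that case $\bar H(a-K)\sim\bar H(a)$ for each $K$, and any law with tail $\sim c\bar H$ is subexponential \cite{FKZ}. We shall use two further facts.
\begin{itemize}
\item[(F1)] An infinitely divisible law on $[0,\infty)$ is subexponential if and only if its L\'evy measure, restricted to $(1,\infty)$ and normalized, is subexponential. The tails of the law and of its L\'evy measure are then asymptotically equal \cite{EGV}.
\item[(F2)] If $g>0$ is non-increasing on $[0,\infty)$ and $g(t+s)\sim e^{-\gamma s}g(t)$ for all $s$, then $g(t)=e^{-\gamma t+o(t)}$, and $g(t-s)\le C_\eps e^{(\gamma+\eps)s}g(t)$ for $0\le s\le t$ and $\eps>0$ \cite[Th.~1.5.6]{BGT}.
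\end{itemize}

We write $\nu\in{\mathcal S}^*$, and call the jumps {\it strongly subexponential}, if $g=\bar\nu\wedge1$ is positive and $g*g\sim2g\int_0^\infty g$. This covers regularly varying tails with finite mean, lognormal tails, and Weibull tails of any shape in $(0,1)$ \cite{FKZ}. If $\nu\in{\mathcal S}^*$, then
\begin{equation}\label{eq:local}
f_x\sim x\bar\nu/\mu,\qquad\text{and consequently}\qquad f_x*f_x\sim2xf_x .
\end{equation}
Indeed, by \cite{AKKKT}, a non-lattice random walk with mean $-m<0$ and step tail $\bar B\in{\mathcal S}^*$ has its maximum in $(y-x,y]$ with probability $\sim x\bar B(y)/m$. Apply this to $X$ observed at its jumps larger than $1$, for which $\bar B/m\sim\bar\nu/\mu$. By the Wiener-Hopf factorization between those jumps \cite{Doney}, $M$ is distributed as the maximum of this walk plus an independent variable with an exponential moment. The latter does not alter the asymptotics, by (F2).

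\subsection{A companion L\'evy process}
Hesse and Kyprianou \cite[Th.~3]{HK} prove that if $\varphi$ is a subcritical branching mechanism, as it is here, then $2(\int_0^s\varphi)^{1/2}$ is again a branching mechanism. Thus there is a spectrally positive L\'evy process $Y$ with
\begin{equation}
\log\E\,e^{-sY_1}=\chi(s):=\left(2\int_0^s\varphi(u)\,\d u\right)^{1/2}.
\end{equation}
Put $\kappa:=\chi^{-1}$ and $\tau_x:=\inf\{t\,|\,Y_t<-x\}$, so that $\E\,e^{-z\tau_x}=e^{-x\kappa(z)}$. We have $\chi'(0)=\sqrt\mu$ and
\begin{equation}\label{eq:key}
\chi\chi'=\varphi,\qquad\varphi(\kappa(z))\,\kappa'(z)=z .
\end{equation}
Since $\kappa'$ is completely monotone, $\sqrt\mu\,\kappa'$ is the LST of a random variable $S\ge0$. We take $S,X,Y$ independent and define
\begin{equation}
S_x:=S+\tau_x,\qquad Z:=S^2/2,\qquad G_x(t):=\P(S\le t<S_x).
\end{equation}
Comparing LSTs gives the first identity below. The second follows from it and Kendall's identity $t\,\P(\tau_y\in\d t)\,\d y=y\,\P(-Y_t\in\d y)\,\d t$ \cite[Cor.~VII.3]{Bertoin}. For $y,t>0$,
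\begin{equation}\label{eq:kendall}
y\,\P(S_y\in\d t)=\sqrt\mu\,t\,\P(\tau_y\in\d t),\qquad\P(S_y\in\d t)\,\d y=\sqrt\mu\,\P(-Y_t\in\d y)\,\d t .
\end{equation}

For $g\ge0$ vanishing on $(-\infty,0)$, with Laplace transform $\hat g$, let
\[
{\mathcal K}g(t):=t^{-1}\,\E\big[\,|Y_t|\,g(-Y_t)\big].
\]
By Kendall's identity ${\mathcal K}g$ has Laplace transform $\hat g\circ\kappa$, so ${\mathcal K}$ preserves convolutions. The transform of $G_x$ is $\sqrt\mu\,\kappa'(z)(1-e^{-x\kappa(z)})/z$. By \eqref{eq:f} and \eqref{eq:key}, therefore,
\begin{equation}\label{eq:G}
G_x(t)=\frac{1}{t\sqrt\mu}\,\E\big[\,|Y_t|\,f_x(-Y_t)\big]\qquad\text{for almost every }t>0 .
\end{equation}

\begin{Lemma}\label{L1}
The L\'evy measure $\nu_Y$ of $Y$ charges $(0,\delta)$ for every $\delta>0$. The function $\vartheta\mapsto\log\E\,e^{\vartheta Y_1}$ attains its minimum over ${\mathbb R}$ at $\theta$, where it equals $-\gamma$, with
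\[
\gamma:=\left(2\int_0^\theta|\varphi(-s)|\,\d s\right)^{1/2}.
\]
\end{Lemma}

\pf Suppose that $\nu_Y(0,\delta)=0$. As $\chi(s)=O(s^{3/2})$, the process $Y$ has no Gaussian part, so $\chi(s)=c_1s-c_2+\hat\nu_Y(s)$, where $\hat\nu_Y$ is the LST of $\nu_Y$. By \eqref{eq:key},
\[
\varphi(s)-c_1(c_1s-c_2)=c_1\hat\nu_Y(s)+\chi(s)\hat\nu_Y'(s)\le(c_1-\delta\chi(s))\,\hat\nu_Y(s).
\]
The left side is convex and tends to zero, so it is non-negative. Hence $\nu_Y=0$ and $\varphi$ is linear, which we have excluded.

For the second claim, recall that the transform of a positive measure is singular at its abscissa of convergence. If $\theta>0$, then $\varphi(s)/s$ is analytic and positive on $(-\theta,\infty)$, so $\chi(s)=s\,(2s^{-2}\int_0^s\varphi)^{1/2}$ extends analytically to this interval. Whether or not $\theta>0$, it follows that $\log\E\,e^{\vartheta Y_1}=\chi(-\vartheta)$ decreases on $(-\infty,\theta]$ to $-\gamma$. If it is infinite beyond $\theta$, we are done. Otherwise $\varphi=\chi\chi'$ extends analytically beyond $-\theta$, which forces $\theta>0$ and $\varphi(-\theta)=0$. Then $\chi'(-\theta)=0$, and convexity completes the proof.\epf

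The next lemma is a form of the strong ratio limit theorem of Kesten \cite{Kesten} and Stone \cite{Stone}. We include a proof of the version that we need. Put
\[
p(t):=\sqrt\mu\;\E\big[e^{\theta Y_t};\,0<-Y_t<1\big].
\]

\begin{Lemma}\label{L2}
As $t\to\infty$, we have $p(t+s)\sim e^{-\gamma s}p(t)$ locally uniformly in $s$, and $\P(0<-Y_t<K)=O(p(t))$ for each $K$. For $x,h>0$,
\begin{equation}\label{eq:ratio}
\frac{\P(t<S_x\le t+h)}{p(t)}\to e^{\theta x}\int_0^he^{-\gamma s}\,\d s .
\end{equation}
For $x=0$, the upper limit of the left side is at most the right side.
\end{Lemma}

\pf Let $\tilde\P$ be the law of $Y$ tilted by the martingale $e^{\theta Y_t+\gamma t}$, and put $m_t(B):=\tilde\P(Y_t\in B)$. By Lemma \ref{L1}, $\tilde\E\,e^{\vartheta Y_1}\ge1$ for all real $\vartheta$. Cram\'er's theorem, which needs no moment condition \cite[Th.~2.2.3]{DZ}, thus gives $\tilde\P(|Y_t|<\delta t)=e^{-o(t)}$ for each $\delta>0$. By Lemma \ref{L1} and \cite[Th.~24.10]{Sato}, the support of $Y_s$ contains $[0,\infty)$ and a neighbourhood of $0$. Let $B$ be a bounded open interval. From any point of $(-\delta t,\delta t)$ we can steer into $B$ in $\lceil C\delta t\rceil$ units of time, by making in each of them a move towards the centre of $B$ of size between $\eps/2$ and $\eps$, for a small fixed $\eps$. Each move has probability bounded below. As $\delta$ is arbitrary, $m_t(B)=e^{-o(t)}$.

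Fix $s>0$ and a short open interval $D$ around a point $y\ge0$. The successive increments of $Y$ over periods of length $s$ in $[0,t+s]$ are exchangeable given $Y_{t+s}$. The fraction of them that lie in $D$ is within any given distance of $\tilde\P(Y_s\in D)$, except with probability $O(e^{-ct})$. Hence $\tilde\P(Y_s\in D\,|\,Y_{t+s}\in B)\to\tilde\P(Y_s\in D)$, that is,
\begin{equation}\label{eq:exch}
\tilde\E\big[m_t(B-Y_s)\,|\,Y_s\in D\big]\sim m_{t+s}(B).
\end{equation}
Given intervals with $|B_1|<|B_2|$, take $B$ of intermediate length, to the right of both. One choice of $D$ gives $B_1\subset B-Y_s$ on $\{Y_s\in D\}$, and another gives $B-Y_s\subset B_2$. So $\limsup m_t(B_1)/m_t(B_2)\le1$. Cutting two arbitrary bounded intervals into equal pieces, we deduce that $m_t(B_1)/m_t(B_2)\to|B_1|/|B_2|$. Now \eqref{eq:exch} yields $m_{t+s}(B)\sim m_t(B)$, locally uniformly in $s$ by \cite[Th.~1.2.1]{BGT}. As $p(t)=\sqrt\mu\,e^{-\gamma t}m_t((-1,0))$, the first two claims follow.

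By \eqref{eq:kendall} we now have, for $0\le y_1<y_2$,
\[
\int_{y_1}^{y_2}e^{-\theta y}\,\P(t<S_y\le t+h)\,\d y\sim(y_2-y_1)\,p(t)\int_0^he^{-\gamma s}\,\d s .
\]
Moreover, for $0\le y\le y'\le y+\eps$,
\[
\P(t<S_y\le t+h)\,\P(\tau_\eps\le\delta)\le\P(t<S_{y'}\le t+h+\delta).
\]
Take $y=x$ and average over $y'$, then let $\eps\downarrow0$ and $\delta\downarrow0$. This gives the upper bound for all $x\ge0$. For $x>0$, taking $y'=x$ and averaging over $y$ gives the lower bound.\epf

\section{An identity in law for the area}\label{S3}
The area and the companion process are linked as follows.

\begin{Theorem}\label{TH1}
Under the standing assumption, $S^2+2I_x\stackrel{\rm d}{=}(S+\tau_x)^2$ for every $x>0$.
\end{Theorem}

\pf Let $V_t:=x+X_{t\wedge T_x}$. For bounded continuous $g$, put $\Lambda g(y):=\E\,g(S_y)$ and $\Gamma g(y):=\sqrt\mu\,\E\,g(\tau_y)$. If $g(t)=e^{-zt}$, then $\Lambda g(y)=\sqrt\mu\,\kappa'(z)e^{-y\kappa(z)}$, and \eqref{eq:key} gives $\varphi(\kappa(z))\,\Lambda g=-\Gamma(g')$. Therefore
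\begin{equation}\label{eq:mart}
\Lambda g(V_t)+\int_0^{t\wedge T_x}\Gamma(g')(V_s)\,\d s
\end{equation}
is a martingale. This property is preserved under linear combinations, and under uniform convergence of $g$ and $g'$. For $\alpha>0$, the function $g(t)=e^{-\alpha t^2/2}$ is a $C^1[0,1]$ function of $e^{-t}$. By Weierstrass' theorem, \eqref{eq:mart} is thus a martingale for this $g$ as well.

Now $g'(t)=-\alpha t\,g(t)$, so the first identity in \eqref{eq:kendall} gives $\Gamma(g')(y)=-\alpha y\,\Lambda g(y)$. Integration by parts shows that $\Lambda g(V_t)\exp(-\alpha\int_0^tV_s\,\d s)$ is a bounded martingale. Letting $t\to\infty$, we find $\Lambda g(x)=\Lambda g(0)\,\E\,e^{-\alpha I_x}$. This is the claim, expressed in LSTs.\epf

Since $\P(Z+I_x>a)-\P(Z>a)=\P(Z\le a<Z+I_x)$, the theorem can be written as
\begin{equation}\label{eq:conv}
G_x(\sqrt{2a})=\E\big[\bar F_x(a-Z);\,Z\le a\big].
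\end{equation}
As $\bar F_x$ is non-increasing, we obtain for every $a>0$ the bound
\begin{equation}\label{eq:upper}
\bar F_x(a)\,\P(Z\le a)\le G_x(\sqrt{2a}).
\end{equation}
To reverse it in general, we need to express $Z$ in terms of the excursions of $W$.

\begin{Lemma}\label{L3}
With $\ell(v):=n(1/\zeta;\,A>v)$, we have for $\alpha\ge0$
\[
\E\,e^{-\alpha Z}=\exp\left(-\int_0^\infty(1-e^{-\alpha v})\,\ell(v)\,\d v\right).
\]
\end{Lemma}

\pf Fix $\alpha>0$. For $z>0$, put $q:=\varphi(\kappa(z))=z/\kappa'(z)$ and $x:=q/\alpha$. By \eqref{eq:ppp},
\[
-\log\E\,e^{-\alpha I_x}=\int_0^x\varphi^{-1}(\alpha y)\,\d y+\int_0^xn\big(e^{-\alpha y\zeta}(1-e^{-\alpha A})\big)\,\d y .
\]
The first term, which is the exponent of $I_x-J_x$ found in \cite{KM}, equals $x\kappa(z)-z^2/(2\alpha)$ by integration by parts. The second equals $\hat\ell_q(\alpha)$, where $\ell_q(v):=n((1-e^{-q\zeta})/\zeta;\,A>v)$. Let $\E_z$ denote expectation after tilting by $e^{-zS_x}$. Completing the square in Theorem~\ref{TH1}, we get
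\begin{equation}\label{eq:tilt}
\E\,e^{-\alpha Z}\;e^{-\hat\ell_q(\alpha)}=\sqrt\mu\,\kappa'(z)\;\E_z\exp\Big(-\frac\alpha2\big(S_x-z/\alpha\big)^2\Big).
\end{equation}

Since $\varphi(s)/s$ is concave, $\varphi(us)\ge u^2\varphi(s)$ for $u\in[0,1]$. Hence $z\kappa'(z)=z^2/\varphi(\kappa(z))\ge\frac23\kappa(z)$. Every Bernstein function satisfies $z^j|\kappa^{(j)}(z)|\le j!\,\kappa(z)$. So $v_z:=z|\kappa''(z)|/\kappa'(z)\le3$, and $z\kappa'''(z)/\kappa'(z)=O(1/z)$ as $z\to\infty$. Under the tilted law $S$ has mean $v_z/z\to0$. The variable $\tau_x$ is infinitely divisible with positive jumps, mean $z/\alpha$, variance $v_z/\alpha$ and third cumulant $O(1/z)$, so it is asymptotically normal. The last expectation in \eqref{eq:tilt} is therefore $(1+v_z)^{-1/2}+o(1)$.

Neither $v_z$ nor $q$ depends on $\alpha$. Divide \eqref{eq:tilt} at $\alpha'\in(0,\alpha)$ by \eqref{eq:tilt} at $\alpha$, and let $z\to\infty$. Since $\ell_q\uparrow\ell$,
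\[
\log\frac{\E\,e^{-\alpha'Z}}{\E\,e^{-\alpha Z}}=\int_0^\infty(e^{-\alpha'v}-e^{-\alpha v})\,\ell(v)\,\d v .
\]
It remains to let $\alpha'\downarrow0$.\epf

\section{Tail of the area}\label{S4}
We can now state the main result.

\begin{Theorem}\label{TH2}
There is an absolute constant $c_0>0$ such that the following holds, as $a\to\infty$, for every $x>0$ and every spectrally positive L\'evy process $X$ that has a negative mean and is not a pure drift.
\begin{itemize}
\item[\rm(i)] $I_x$ and $J_x$ are subexponential, $\P(J_x>a)\sim x\bar N(a)$, and
\[
\frac{\P(I_x>a)}{\P(J_x>a)}\to\frac1x\int_0^xe^{\theta y}\,\d y .
\]
\item[\rm(ii)] All limit points of $\P(I_x>a)/G_x(\sqrt{2a})$ lie in $[c_0,1]$.
\item[\rm(iii)] If $\theta>0$ or $\nu\in{\mathcal S}^*$, then $\P(I_x>a)\sim G_x(\sqrt{2a})$.
\end{itemize}
\end{Theorem}

\begin{Remark}\label{R1}\rm
Kendall's identity for $X$ gives, in the same way as \eqref{eq:G},
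\[
\P(T_x>t)=\frac1{\mu t}\,\E\big[\,|X_t|\,f_x(-X_t)\big]\qquad\text{for almost every }t>0 .
\]
Choose the time unit so that $\mu=1$. The theorem then says that the tail of $\sqrt{2I_x}$ is estimated by the exact formula for the tail of $T_x$, with $X_t$ replaced by $Y_t$. \hfill$\Diamond$
\end{Remark}

\begin{Remark}\rm
The long-run distribution of the secondary content $W^x-W$ is uniform on $(0,x)$ \cite{KM}. The limit in (i) is the moment generating function of this distribution at $\theta$. The value of $c_0$ given by our proof is very small, and we have not tried to optimize it. Remark~\ref{Rex} shows that $c_0=1$ is impossible. \hfill$\Diamond$
\end{Remark}

\noindent{\it Proof of Theorem \ref{TH2} when $\theta>0$.} Here $\gamma>0$. Summing \eqref{eq:ratio} over consecutive intervals gives, for $x>0$,
\begin{equation}\label{eq:Sx}
\P(S_x>t)\sim e^{\theta x}p(t)/\gamma .
\end{equation}
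This extends to $x=0$. The upper bound follows from $S\le S_x$. For the lower bound,
\begin{align*}
\P(S_x>t)&\le\P(S>t-\delta)+\P(S_{2x}>t,\,\tau_x>\delta)\\
&\le\P(S>t-\delta)+\P(S_{2x}>t)-\P(S_x>t)\,\P(\tau_x\le\delta).
\end{align*}
Divide by $p(t)/\gamma$, and let $t\to\infty$, $x\downarrow0$ and $\delta\downarrow0$ in this order.

Next we show that $Z$ is subexponential. Let $\bar U(t):=\P(S>t)$, and let $S'$ be an independent copy of $S$. Then
\[
\P(S^2+S'^2>t^2)\le2\,\E\big[\bar U(\sqrt{t^2-S^2});\,S\le t/\sqrt2\,\big]+\bar U(t/\sqrt2)^2 .
\]
By (F2), the last term is $o(\bar U(t))$. On $\{S\le t/\sqrt2\}$, the difference $t-\sqrt{t^2-S^2}$ is at most $S/2$ and tends to zero. So the integrand divided by $\bar U(t)$ tends to $1$, and by (F2) it is dominated by the integrable variable $Ce^{3\gamma S/4}$. The upper limit of $\P(S^2+S'^2>t^2)/\bar U(t)$ is thus at most $2$, and the lower limit is always at least $2$.

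Write $\bar H(a):=\P(Z>a)$. By \eqref{eq:Sx}, $G_x(\sqrt{2a})\sim(e^{\theta x}-1)\bar H(a)$, so \eqref{eq:upper} gives $\bar F_x\le C\bar H$. By \eqref{eq:conv} and the subexponentiality of $Z$,
\[
G_x(\sqrt{2a})\le\bar F_x(a-K)+C\,\E\big[\bar H(a-Z);\,K<Z\le a\big]\le\bar F_x(a-K)+C\big(\bar H(K)+o(1)\big)\bar H(a).
\]
Letting $a\to\infty$ and then $K\to\infty$, and using \eqref{eq:upper} again, we get $\bar F_x\sim(e^{\theta x}-1)\bar H$. This proves (ii), (iii) and the subexponentiality of $I_x$.

By (F1) and \eqref{eq:ppp}, $\int_0^xn(A+y\zeta>a)\,\d y\sim(e^{\theta x}-1)\bar H(a)$. Since $\P(T_1>t)\le\P(X_t\ge-1)$ decays exponentially, so does $n(\zeta>t)$. Hence there is a $C$, not depending on $x$, with $n(\zeta>C\sqrt a)=o(\bar H(a))$. Consequently
\[
x\bar N(a)\le(e^{\theta x}-1+o(1))\,\bar H(a)\le x\bar N(a-xC\sqrt a)+o(\bar H(a)).
\]
As $\bar H(a-xC\sqrt a)\sim e^{\gamma xC/\sqrt2}\bar H(a)$, letting $x\downarrow0$ gives $\bar N\sim\theta\bar H$. A second application of (F1) proves (i).\epf

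\begin{Remark}\rm
This proof does not require Cram\'er's condition, namely $\varphi(-\theta)=0$ and $|\varphi'(-\theta)|<\infty$ with $\theta>0$. When that condition holds, $Y_1$ is non-lattice under $\tilde\P$, with mean $0$ and variance $|\varphi'(-\theta)|/\gamma$ by \eqref{eq:key}. The local limit theorem \cite{Stone} then evaluates $p(t)$, and with $t=\sqrt{2a}$,
\[
\P(I_x>a)\sim(e^{\theta x}-1)\sqrt{\frac{\mu}{2\pi\gamma\,|\varphi'(-\theta)|\,t}}\;e^{-\gamma t}.
\]
This is the L\'evy counterpart of the results in \cite{KMM,PW}. \hfill$\Diamond$
\end{Remark}

\section{Heavy-tailed input}\label{S5}
In this section we prove Theorem \ref{TH2} when $\theta=0$, so that the jumps are unbounded. Replacing $X_t$ by $X_{t/\mu}$ multiplies areas by $\mu$, and $S$ and $\tau_x$ by $\sqrt\mu$. We may therefore assume that $\mu=1$. We fix $x$ and write $\bar F=\bar F_x$ and $G=G_x$.

\subsection{Duration and height of a path with a large area}

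\begin{Lemma}\label{L4}
Let $\theta=0$ and $\mu=1$.
\begin{itemize}
\item[\rm(a)] For some $s_0>0$ and all $u,v>0$, $\P(I_x>v,\,T_x\le u)\le e^{-s_0(v/u-2u)}$. For $v\ge u$, a constant multiple of this bound holds for $n(A>v,\,\zeta\le u)$.
\item[\rm(b)] $\bar F(a)=e^{-o(\sqrt a)}$.
\item[\rm(c)] $\P\big(I_x>a,\ \sup_{t<T_x}W^x_t\le\sqrt a/10\big)=o(\bar F(a))$.
\end{itemize}
\end{Lemma}

\pf (a) Choose $s_0$ with $\varphi(s_0)\le2s_0$. On the event in question the path exceeds $v/u$ and then returns to zero within time $u$. Now use the strong Markov property and $\P(T_h\le u)\le e^{-s_0h+\varphi(s_0)u}$. Under $n$, use in addition that the excursions exceeding $1$ have finite mass.

(b) Let $X^{(r)}$ be $X$ with its jumps larger than $r$ deleted, and let $\varphi_r$ be its exponent. For large $r$ there is a unique $\theta_r>0$ with $\varphi_r(-\theta_r)=0$. As $r\to\infty$ we have $\theta_r\to0$, because $\varphi_r(-\vartheta)\to\infty$ for each $\vartheta>0$. We also have $r\theta_r\to\infty$, because $\int_{(0,r]}y^2\nu(\d y)=o(r)$ implies $\varphi_r(-K/r)\le-K/r+o(1/r)$ for each $K$.

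Stopping the martingale $e^{\theta_rX^{(r)}}$ shows that $x+X^{(r)}$ passes a level $h>x$ before hitting zero with probability at least $\theta_rx\,e^{-\theta_r(h+r)}$. The same then holds for $x+X$. By the law of large numbers, $I_h/h^2\to1/2$. Taking $h=2\sqrt a$, we obtain for all large $a$ and $r$
\begin{equation}\label{eq:low}
\bar F(a)\ge\tfrac12\,\theta_rx\,e^{-\theta_r(2\sqrt a+r)} .
\end{equation}
Since $\theta_r\to0$, this gives (b).

(c) Take $r=\sqrt a/10$. On the event in question no jump before $T_x$ exceeds $r$, and $T_x\ge a/r=100r$. So the passage time $T$ of $X^{(r)}$ below $-x$ is at least $100r$. The function $\varphi_r(-\vartheta)/\vartheta$ is convex, is at most $-1$ at $0$, and vanishes at $\theta_r$. Hence $\varphi_r(-\theta_r/2)\le-\theta_r/4$, and optional stopping gives $\E\,e^{\theta_rT/4}\le e^{\theta_rx/2}$. For large $a$, therefore,
\[
\P(T\ge100r)\le\frac{e^{\theta_rx/2}-1}{e^{25r\theta_r}-1}\le\theta_rx\,e^{-25r\theta_r}.
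\]
The right side of \eqref{eq:low} is $\frac12\theta_rx\,e^{-21r\theta_r}$, and $r\theta_r\to\infty$.\epf

Call a quantity {\it negligible} if it is $O(e^{-c\sqrt a})$. By (b) it is then $o(\bar F(a))$. By (a), $\P(I_x>a/2,\,T_x\le\sqrt a/4)$ is negligible.

\subsection{Proof of part (i)}
Both steps below insert something into the path and use the Mecke formula for Poisson processes \cite[Th.~4.1]{LP}.

{\it Step 1: inserting a jump.} Fix $K>0$ and put $y=2(K+x)$ and $u=\sqrt a/8$. Let ${\mathcal N}$ count the jumps larger than $y$ in $[0,u]$. Add to $X$ one such jump, with size drawn from the normalized restriction of $\nu$, at a uniform time in $[0,u]$. The law of the resulting path $X'$ has density ${\mathcal N}/\E{\mathcal N}$ with respect to that of $X$. The path $X'$ passes below $-x$ no earlier than $X$, and its reflected version dominates it. If $T_x>2u$, its reflected area therefore satisfies
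\[
J_x'\ge\int_0^{T_x}X_t'\,\d t\ge I_x-xT_x+yT_x/2=I_x+KT_x .
\]
Hence
\[
\P(I_x+KT_x>a,\,T_x>2u)\le\E\big[{\mathcal N}/\E{\mathcal N};\,J_x>a\big].
\]
Since ${\mathcal N}$ is Poisson with mean of order $\sqrt a$, the right side is at most $(1+\eps)\P(J_x>a)$ plus a negligible term. Also $\P(I_x+KT_x>a,\,T_x\le2u)$ is negligible. As $J_x\le I_x$, we conclude that
\begin{equation}\label{eq:IJ}
\P(J_x>a)\sim\bar F(a)\sim\P(I_x+KT_x>a).
\end{equation}
Up to a negligible term, $\bar F(a-K\sqrt a)\le\P(I_x+4KT_x>a)$. Thus, for every $K$,
\begin{equation}\label{eq:long}
\bar F(a-K\sqrt a)\sim\bar F(a).
\end{equation}

{\it Step 2: inserting a whole passage.} Let $X',X''$ be independent copies of $X$, with areas $I',I''$ and passage times $T',T''$ for the level $x$. Put $u=\sqrt a/4$ and fix an integer $m\ge1$. For $t\le u$ and $y>x$, build a path by following $X'$ up to time $t$, jumping by $y$, following the increments of $X''$ for a time $T''$, and then resuming the increments of $X'$. By the strong Markov property this path has the law of $X+y1_{[t,\infty)}$. If $T'>u$, its area is at least $I'+I''$.

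Let ${\mathcal N}_m$ count the times $t\le u$ at which $X$ jumps by more than $x$ and then stays at or above $X_t-x$ during $[t,t+m]$. The Mecke formula gives
\[
u\,\bar\nu(x)\,\P(I'+I''>a,\,T'>u,\,T''>m)\le\E[{\mathcal N}_m;\,I_x>a].
\]
The contributions of the unit time intervals to ${\mathcal N}_m$ split into $m+2$ i.i.d.\ sequences, each dominated by Poisson variables. So $\E[{\mathcal N}_m;\,{\mathcal N}_m>2\E{\mathcal N}_m]$ is negligible. Since $\E{\mathcal N}_m=u\bar\nu(x)\P(T_x\ge m)$,
\[
\P(I'+I''>a,\,T'>u,\,T''>m)\le\big(2\P(T_x\ge m)+o(1)\big)\bar F(a).
\]
By Lemma \ref{L4}(a), the events $\{I'>a/2,\,T'\le u\}$ and $\{I''>\sqrt a,\,T''\le m\}$ have negligible probability. Therefore
\[
\P(I'+I''>a)\le2\,\P(I'+I''>a,\,I'>a/2)\le2\bar F(a-\sqrt a)+\big(4\P(T_x\ge m)+o(1)\big)\bar F(a).
\]
By \eqref{eq:long}, letting $m\to\infty$ shows that $I_x$ is subexponential. By \eqref{eq:IJ} so is $J_x$, and (F1) gives $\bar F(a)\sim\P(J_x>a)\sim x\bar N(a)$.\hfill$\Box$

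\subsection{Proof of part (ii)}
The upper bound is \eqref{eq:upper}. For the lower bound, by \eqref{eq:conv} and Lemma \ref{L3} we have to control convolution with $\ell$. Below, $C_1,C_2,C_3$ are absolute constants. Put $\omega(v):=\bar N(v)/\sqrt v$.

By Lemma \ref{L4}(a), $n(A>v,\,\zeta\le2^{-j}\sqrt v)\le C\exp(-s_02^{j-1}\sqrt v)$ for $j\ge1$ and $v\ge1$. By part (i), $\bar N(v)=e^{-o(\sqrt v)}$. We can thus fix $K$ such that, for all $v\ge K$,
\begin{equation}\label{eq:K}
\bar N(v)\le2\,n(A>v,\,\zeta>\sqrt v/2),\qquad\ell(v)\le3\,\omega(v),\qquad\frac12\le\frac{\bar F(v)}{x\bar N(v)}\le2 .
\end{equation}
By the first of these and Fubini's theorem, every non-decreasing $\Theta\ge0$ satisfies
\begin{equation}\label{eq:fub}
\int_K^a\omega(v)\,\Theta(v)\,\d v\le8\,n\big((\zeta\wedge\sqrt a)\,\Theta(A)\big).
\end{equation}
In particular $\int_K^\infty\omega\le8$.

{\it Step 1: starting from a high level.} Let $h\ge\sqrt a/15$ and $0\le a'\le a$, and put $\Theta(v):=\P(a'-v<I_h\le a')$. Write $\xi_i=A_i+y_i\zeta_i$ for the terms of $I_h$ in \eqref{eq:ppp}. Then
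\[
\sum_i(\xi_i\wedge a)\,1\{I_h-\xi_i\le a'<I_h\}\le2a\,1\{I_h>a'\}.
\]
Indeed, if some indicator on the left is non-zero, then the corresponding term is at most $a$ and all the other $\xi_i$ add up to at most $a'$. Take expectations using the Mecke formula, and keep only the labels $y\le\sqrt a/15$. For these, $\xi\wedge a\ge y(\zeta\wedge\sqrt a)$ and $\Theta(\xi)\ge\Theta(A)$. This gives
\[
\frac{a}{450}\,n\big((\zeta\wedge\sqrt a)\,\Theta(A)\big)\le2a\,\P(I_h>a').
\]
By \eqref{eq:fub},
\begin{equation}\label{eq:high}
\int_K^a\omega(v)\,\P(a'-v<I_h\le a')\,\d v\le C_1\,\P(I_h>a').
\end{equation}
This is trivially true for $a'<0$ as well.

{\it Step 2: starting from $x$.} Let $\varrho$ be the first time at which $x+X$ exceeds $\sqrt a/15$. By Lemma~\ref{L4}(c), for large $a$ and all $v\in[0,a/2]$,
\[
\bar F(a-v)\le2\,\P(I_x>a-v,\,\varrho<T_x)\le2\bar F(a)+2\,\P(a-v<I_x\le a,\,\varrho<T_x).
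\]
Apply the strong Markov property at $\varrho$, and use \eqref{eq:high} with $h=W^x_\varrho$ and $a'=a-\int_0^\varrho W^x_t\,\d t$. For large $a$ we obtain
\begin{equation}\label{eq:half}
\int_K^{a/2}\omega(v)\,\bar F(a-v)\,\d v\le C_2\,\bar F(a).
\end{equation}

{\it Step 3: convolution with the law of $Z$.} Let $\ell_K:=\ell\,1_{(K,\infty)}$. For $K\le u\le a/2$, \eqref{eq:K} gives $\ell(a-u)\bar F(u)\le12\,\omega(u)\bar F(a-u)$. For $u$ in a bounded set, $\ell(a-u)=o(\bar F(a))$ uniformly. Splitting the convolution at $a/2$ and using \eqref{eq:half} on both halves, we find
\[
\limsup_{a\to\infty}\frac{\ell_K*\bar F(a)}{\bar F(a)}\le C_3:=15\,C_2 .
\]
Using once more that $\ell(a-u)=o(\bar F(a))$ for bounded $u$, induction gives $\limsup\ell_K^{*j}*\bar F/\bar F\le C_3^j$. In addition $\ell_K^{*j}*\bar F\le D^j\bar F$ everywhere, where $D:=\sup(\ell_K*\bar F/\bar F)<\infty$.

By Lemma \ref{L3}, $Z$ is distributed as an independent sum $Z'+Z''$, in which $Z''$ is compound Poisson with L\'evy density $\ell_K$ and $Z'$ has all exponential moments. The function
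\[
g(a):=\E\big[\bar F(a-Z'');\,Z''\le a\big]\le\sum_{j\ge0}\frac{\ell_K^{*j}*\bar F(a)}{j!}
\]
satisfies $g\le e^D\bar F$ and $\limsup g/\bar F\le e^{C_3}$. By \eqref{eq:conv}, $G(\sqrt{2a})=\E[g(a-Z');\,Z'\le a]$. By \eqref{eq:long}, (F2) and dominated convergence, $\limsup G(\sqrt{2a})/\bar F(a)\le e^{C_3}$. This proves (ii) with $c_0=e^{-C_3}$.\hfill$\Box$

\subsection{Proof of part (iii)}
Let $\nu\in{\mathcal S}^*$. Since $G(t)\ge\P(t-1<S_{x/2}\le t)\,\P(\tau_{x/2}>1)$, Lemma \ref{L2} gives $p(t)=O(G(t))$. By \eqref{eq:G}, $G={\mathcal K}f_x$ and $G*G={\mathcal K}(f_x*f_x)$ almost everywhere. In both expressions, bounded values of $-Y_t$ contribute $O(p(t)/t)=o(G(t))$. So \eqref{eq:local} and right continuity yield $G*G\sim2xG$, where $x=\int_0^\infty G$. For fixed $r>0$, Lemma \ref{L2} also gives
\[
G(t)-G(t-r)=\P(t-r<S\le t)-\P(t-r<S_x\le t)\le o(G(t)).
\]
By Fatou's lemma, it follows that
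\begin{equation}\label{eq:mid}
\limsup_{t\to\infty}\frac1{G(t)}\int_K^{t-K}G(r)\,G(t-r)\,\d r\le2\int_K^\infty G(r)\,\d r .
\end{equation}

Put $H(t):=\bar F(t^2/2)$, so that \eqref{eq:conv} reads $G(t)=\E[H(\sqrt{t^2-S^2});\,S\le t]$. Note that $H(\sqrt{t^2-S^2})\le H(t-S)$. We split the expectation into three parts.

The part $S\le K$ is at most $H(t-K)$, which is $\sim H(t)$ by \eqref{eq:long}.

The part $K<S\le t-K-1$ is at most
\[
\int_K^{t-K}\P(r-1<S\le r)\,H(t-r)\,\d r\le C\int_K^{t-K}G(r)\,G(t-r)\,\d r ,
\]
by Lemma \ref{L2} and \eqref{eq:upper}. Here $C$ does not depend on $K$, once $K$ is large.

For any $\delta>0$, the part $S>t-K-1$ is at most
\[
H(\sqrt{\delta t})\,\P(t-K-1<S\le t)+\P(t-\delta<S\le t)\le(\delta+o(1))\,p(t),
\]
so it is $o(G(t))$.

By \eqref{eq:mid}, letting $K\to\infty$ gives $G\le(1+o(1))H$. Together with \eqref{eq:upper}, this completes the proof of Theorem \ref{TH2}.\epf

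The same splitting shows that $\E[H(t-S);\,S\le t]=O(G(t))$, the third part now being $O(p(t))$. Since $G\le CH$, we obtain from \eqref{eq:kendall} that, for $\nu\in{\mathcal S}^*$ and almost every large $t$,
\begin{equation}\label{eq:small}
\E\big[f_x(-Y_t);\,Y_t<0\big]=\E\big[G(t-S);\,S\le t\big]\le C\,G(t).
\end{equation}

\begin{Remark}\label{Rex}\rm
The hypothesis in (iii) cannot be dropped. Let $y_k=10^{2^k}$ and $\nu=\sum_{k\ge1}y_k^{-2}\delta_{y_k}$. Let $X$ be the corresponding compound Poisson process minus a drift $d_0=1+\sum_k1/y_k<1.02$, so that $\mu=1$. Put $y=y_k$ and $a=0.6y^2$, with $k$ large.

The jumps smaller than $y$ are at most $\sqrt y$, and $\varphi_{\sqrt y}(-\vartheta)\le-\vartheta+k\vartheta^2$ at $\vartheta=y^{-1/2}$. So $X^{(\sqrt y)}_t\le0.01y-0.99t$ for all $t$, except with probability at most $e^{-0.01\sqrt y}$. When this bound holds, $I_x>a$ requires before $T_x$ either a jump larger than $y$, or a jump of size $y$ followed by another within time $2y$. As $\E T_x=x$, we get $\bar F(a)=O(y^{-3})$.

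On the other hand, the excursions that start with a jump $y$ have $n$-mass $y^{-2}/d_0$. All of them have $A>0.4y^2$, and by Markov's inequality at least half have $\zeta\le2y$. Hence $\bar F(0.4y^2)\ge cy^{-2}$ and $\ell(0.4y^2)\ge cy^{-3}$. As $\ell$ is non-increasing, Lemma \ref{L3} gives $\P(0.2y^2<Z\le a)\ge c/y$. By \eqref{eq:conv}, $G(\sqrt{2a})\ge(1-o(1))\bar F(a)+cy^{-3}$. Thus $\liminf\bar F(a)/G(\sqrt{2a})<1$. \hfill$\Diamond$
\end{Remark}

\section{An application to Weibull service times}\label{S6}
We now make Theorem \ref{TH2} explicit when, for some $b,c_*>0$,
\begin{equation}\label{eq:weib}
\bar\nu(y)\sim c_*\,e^{-R(y)},\qquad R(y):=b\,y^\beta,\qquad0<\beta<1 .
\end{equation}
For an exponent $\psi$, write $\psi_k$ for its Taylor polynomial at $0$ of a fixed degree $k>1/(1-\beta)$. The coefficients of $\chi_k$ follow from the cumulants of $X_1$. For instance, $\chi''(0)=\varphi''(0)/(3\sqrt\mu)$.

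\begin{Theorem}\label{TH3}
Assume $\mu>0$ and \eqref{eq:weib}. For large $a$, let $w\sim\sqrt{2\mu a}$ be the solution of $w=\sqrt{2a}\,\chi_k'(-R'(w))$. Then, for every $x>0$,
\[
\P(I_x>a)\sim\P(J_x>a)\sim x\bar N(a)\sim\frac x\mu\,\bar\nu(w)\exp\Big(wR'(w)+\sqrt{2a}\,\chi_k(-R'(w))\Big).
\]
If $\beta<2/3$, then with $y=\sqrt{2\mu a}$ this is asymptotic to
\[
\frac x\mu\,\bar\nu(y)\exp\left(\frac{\varphi''(0)}{6\mu}\,b^2\beta^2y^{2\beta-1}\right).
\]
\end{Theorem}

The proof uses the classical device of truncating the jumps and tilting. We state the computation in a form that applies to both $Y$ and $X$. Let $V$ be a spectrally positive L\'evy process with exponent $\psi$, where $\psi'(0)=1$, and with L\'evy tail at most $e^{-(1-o(1))R(y)}$. For large $t$, the map $w\mapsto t\psi_k'(-R'(w))$ is a contraction of $[t/2,2t]$. Let $w$ be its fixed point and put $\lambda:=R'(w)$. Then $w=t+O(t^\beta)$, and Taylor's formula gives
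\begin{equation}\label{eq:E}
{\mathcal E}_\psi(t):=-R(w)+\lambda w+t\psi_k(-\lambda)=-R(t)+\tfrac12\psi''(0)\,t\,R'(t)^2+O(t^{3\beta-2}).
\end{equation}

\begin{Lemma}\label{L5}
For such $V$ and every $\eta\in(0,1)$, as $t\to\infty$,
\[
t^{-1}\,\E\big[\,|V_t|\,e^{-R(|V_t|)};\,-V_t\ge\eta t\big]\sim e^{{\mathcal E}_\psi(t)} .
\]
\end{Lemma}

\pf Note that ${\mathcal E}_\psi(t)\sim-R(t)$. For fixed $u>0$ we have $\P(V_t+t>ut)\le e^{-(1-o(1))R(ut)}$. To see this, delete the jumps larger than $ut$ and apply Chernoff's bound with parameter $b'(ut)^{\beta-1}$, where $b'<b$. Fix a small $\eps>0$. On $[\eps,1-\eta]$, the function $u^\beta+(1-u)^\beta$ has a minimum larger than $1$. Splitting this range into short intervals shows that $\eta t\le-V_t\le(1-\eps)t$ contributes $O(e^{-(1+c)R(t)})$. The same is clearly true of $-V_t\ge(1+\eps)t$, and of the event that some jump in $[0,t]$ exceeds $t$. We may therefore replace $V$ by the process $V^\circ$ without jumps larger than $t$, and restrict to $|V^\circ_t+t|\le\eps t$.

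Let $\psi^\circ$ be the exponent of $V^\circ$, and choose $\delta\in(0,1)$ with $(1+\delta)\beta<1$. For $y\le t$ we have $(1+\delta)\lambda y\le((1+\delta)\beta+o(1))R(y)$. So the derivatives of $\psi^\circ$ of orders $2,\ldots,k+1$ are bounded on $[-(1+\delta)\lambda,0]$, uniformly in $t$. At $0$, the derivatives of $\psi^\circ$ and $\psi$ differ by less than any power of $1/t$. Since $t\lambda^k\to0$,
\[
t\psi^\circ(-\lambda)=t\psi_k(-\lambda)+o(1),\qquad t(\psi^\circ)'(-\lambda)=w+o(1).
\]
Let $\P_\lambda$ be the law tilted by $e^{\lambda V_t^\circ}$, and put $D:=V_t^\circ+w$. The expression to be evaluated equals
\[
e^{{\mathcal E}_\psi(t)+o(1)}\;\E_\lambda\Big[\frac{w-D}{t}\,e^{\Delta};\,|V_t^\circ+t|\le\eps t\Big],\qquad\Delta:=R(w)-\lambda D-R(w-D).
\]
On this event $|D|\le2\eps t$ and $0\le\Delta\le C'\lambda D^2/t$, where $C'$ does not depend on the small $\eps$. Under $\P_\lambda$, the variable $D$ has mean $o(1)$ and variance $O(t)$, so the integrand tends to $1$ in probability.

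It remains to check uniform integrability. We have $\log\E_\lambda e^{\vartheta D}\le Ct\vartheta^2+o(1)$ for $|\vartheta|\le\delta\lambda$. For $0<r\le2\eps t$, Chernoff's bound with $|\vartheta|=\delta\lambda r/(2\eps t)$ gives, for large $t$,
\[
\P_\lambda(|D|>r)\le3\exp\Big(-\frac{\delta}{4\eps}\cdot\frac{\lambda r^2}{t}\Big).
\]
If $\eps$ is so small that $\delta/(4\eps)>2C'$, the integrand is thus bounded in $L^2$.\epf

\noindent{\it Proof of Theorem \ref{TH3}.} By the time change of Section \ref{S5}, we may take $\mu=1$. By \eqref{eq:key},
\[
\frac{s}{\varphi(s)}=\frac{s}{\chi(s)}\cdot\frac1{\chi'(s)} .
\]
The last factor is an LST, because $\chi'$ is a Bernstein function with $\chi'(0)=1$. So $\sup_tY_t$ is stochastically smaller than $M$. By \eqref{eq:local}, the tail of $Y_1$, and hence that of $\nu_Y$, is at most $e^{-(1-o(1))R(y)}$. Thus Lemma \ref{L5} applies to $Y$.

In \eqref{eq:G}, the range $-Y_t\ge\eta t$ contributes $(1+o(1))\,xc_*e^{{\mathcal E}_\chi(t)}$, by \eqref{eq:local} and Lemma \ref{L5}. The range $0<-Y_t<\eta t$ contributes at most $C\eta\,G(t)$, by \eqref{eq:small}. Letting $\eta\downarrow0$ and using right continuity, we get $G(t)\sim xc_*e^{{\mathcal E}_\chi(t)}$. Theorem \ref{TH2} and \eqref{eq:E} complete the proof.\epf

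For the M/G/1 queue, the conjecture of Kulik and Palmowski \cite[Conj.~2.2]{KP} states that the ratio in the next corollary tends to $1$ whenever the service times are subexponential.

\begin{Corollary}
Consider an M/G/1 queue with load $\rho<1$ whose input satisfies \eqref{eq:weib}. Let $\zeta$ be the length of a busy period and $A$ the area under the workload during it. Then
\[
\limsup_{a\to\infty}\frac{\P(A>a)}{\P\big(\zeta>\sqrt{2a/(1-\rho)}\,\big)}\le
\begin{cases}\exp\left(-\dfrac{b^2\varphi''(0)}{12(1-\rho)}\right)<1,&\beta=1/2,\\[3mm]0,&1/2<\beta<1.\end{cases}
\]
\end{Corollary}

\pf Here $\mu=1-\rho$. By the Pollaczek-Khinchine formula, $M$ has the density $f=\mu\sum_{j\ge1}\bar\nu^{*j}$ on $(0,\infty)$. Since $\bar\nu$ is non-increasing with integral $\rho$, we have $\liminf\bar\nu^{*j}/\bar\nu\ge j\rho^{j-1}$. Hence $f\ge(1-o(1))\,\bar\nu/\mu$.

Change the time unit so that $\mu=1$. Then
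\[
d+\int_0^\infty e^{-zt}\,n(\zeta>t)\,\d t=\frac{\varphi^{-1}(z)}{z}=\E\,e^{-\varphi^{-1}(z)M}.
\]
Kendall's identity for $X$ gives $n(\zeta>t)=t^{-1}\E[\,|X_t|f(-X_t);\,X_t<0]$ for almost every $t$. By Lemma \ref{L5} with $V=X$ and right continuity, $n(\zeta>t)\ge(1-o(1))\,c_*e^{{\mathcal E}_\varphi(t)}$. By Theorem \ref{TH3}, $n(A>t^2/2)\sim c_*e^{{\mathcal E}_\chi(t)}$. Since $\chi''(0)=\varphi''(0)/3$, \eqref{eq:E} yields
\[
{\mathcal E}_\chi(t)-{\mathcal E}_\varphi(t)=-\tfrac13\,\varphi''(0)\,b^2\beta^2\,t^{2\beta-1}+O(t^{3\beta-2}).
\]
Returning to the original time unit replaces $\varphi''(0)$ by $\varphi''(0)/(1-\rho)$, and the claim follows.\epf

\begin{thebibliography}{99}

\bibitem{AKKKT} Asmussen, S., Kalashnikov, V., Konstantinides, D., Kl\"uppelberg, C., Tsitsiashvili, G. (2002). A local limit theorem for random walk maxima with heavy tails. {\em Statistics and Probability Letters,} {\bf 56,} 399-404.

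\bibitem{Bertoin} Bertoin, J. (1996). {\em L\'evy Processes.} Cambridge.

\bibitem{BGT} Bingham, N. H., Goldie, C. M., Teugels, J. L. (1987). {\em Regular Variation.} Cambridge.

\bibitem{BBP} Borovkov, A. A., Boxma, O. J., Palmowski, Z. (2003). On the integral of the workload process of the single server queue. {\em Journal of Applied Probability,} {\bf 40,} 200-225.

\bibitem{DZ} Dembo, A., Zeitouni, O. (1998). {\em Large Deviations Techniques and Applications, 2nd edition.} Springer.

\bibitem{DPW} Denisov, D., Perfilev, E., Wachtel, V. (2019). Tail asymptotics for the area under the excursion of a random walk with heavy-tailed increments. arXiv:1907.01280.

\bibitem{Doney} Doney, R. A. (2004). Stochastic bounds for L\'evy processes. {\em Annals of Probability,} {\bf 32,} 1545-1552.

\bibitem{DuM} Duffy, K. R., Meyn, S. P. (2011). Large deviation asymptotics for busy periods. arXiv:1112.1815.

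\bibitem{EGV} Embrechts, P., Goldie, C. M., Veraverbeke, N. (1979). Subexponentiality and infinite divisibility. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete,} {\bf 49,} 335-347.

\bibitem{FKZ} Foss, S., Korshunov, D., Zachary, S. (2013). {\em An Introduction to Heavy-Tailed and Subexponential Distributions, 2nd edition.} Springer.

\bibitem{GJM} Glynn, P., Jacobovic, R., Mandjes, M. (2023). Moments of polynomial functionals of spectrally positive L\'evy processes. arXiv:2310.11137.

\bibitem{HK} Hesse, M., Kyprianou, A. E. (2014). The mass of super-Brownian motion upon exiting balls and Sheu's compact support condition. {\em Stochastic Processes and their Applications,} {\bf 124,} 2003-2022. Theorem numbering as in arXiv:1308.1656.

\bibitem{KMM} Kearney, M. J., Majumdar, S. N., Martin, R. J. (2007). The first-passage area for drifted Brownian motion and the moments of the Airy distribution. arXiv:0706.2038.

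\bibitem{KM} Kella, O., Mandjes, M. (2023). On the area between a L\'evy process with secondary jump inputs and its reflected version. arXiv:2311.08753.

\bibitem{KW} Kella, O., Whitt, W. (1992). Useful martingales for stochastic storage processes with L\'evy input. {\em Journal of Applied Probability,} {\bf 29,} 396-403.

\bibitem{Kesten} Kesten, H. (1963). Ratio theorems for random walks II. {\em Journal d'Analyse Math\'ematique,} {\bf 11,} 323-379.

\bibitem{KP} Kulik, R., Palmowski, Z. (2011). Tail behaviour of the area under a random process, with applications to queueing systems, insurance and percolations. arXiv:1102.1095.

\bibitem{KLMR} Kyprianou, A. E., Liu, R.-L., Murillo-Salas, A., Ren, Y.-X. (2010). Supercritical super-Brownian motion with a general branching mechanism and travelling waves. arXiv:1005.3659.

\bibitem{LP} Last, G., Penrose, M. (2017). {\em Lectures on the Poisson Process.} Cambridge.

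\bibitem{LS} Letemplier, J., Simon, T. (2014). The area of a spectrally positive stable process stopped at zero. arXiv:1410.0036.

\bibitem{PW} Perfilev, E., Wachtel, V. (2017). Local asymptotics for the area under the random walk excursion. arXiv:1708.06189.

\bibitem{Sato} Sato, K. (1999). {\em L\'evy Processes and Infinitely Divisible Distributions.} Cambridge.

\bibitem{Stone} Stone, C. (1967). On local and ratio limit theorems. {\em Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability,} Vol.~II, Part 2, 217-224.

\end{thebibliography}
\end{document}
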